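# The Implicit Bias of Logit Regularization in One Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing and related logit penalties give the per-sample loss a finite target. Beck, Bar-Sinai and Levi showed that the optimal linear classifier then points along *Fisher's Linear Discriminant*, provided that the data are Gaussian or the loss is quadratic. We prove both cases with one short argument. Turning a misaligned weight vector to Fisher's direction, and shrinking it by an explicit factor, has the same effect on the loss as *contracting every logit toward the target*. This strictly lowers the loss. The proof uses no derivatives, no conditioning, and no lemma on how the loss depends on the variance. It also covers non-convex losses with a single valley, such as the confidence penalty.

## 1 Introduction

Classifiers are often trained with a penalty on their logits, label smoothing being the best-known example (Szegedy et al., 2016). Beck, Bar-Sinai and Levi (2026), henceforth BBL, explain the effect of such penalties as a clustering of the logits around the minimizer $z^*$ of the per-sample loss. Their main theorem (BBL, Cor. 3.3) identifies the optimal direction as $\Sigma^{-1}\boldsymbol\mu$. It holds for Gaussian data with any convex loss that has a unique minimum, and for arbitrary data with a quadratic loss.

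BBL compare weight vectors with equal logit *means*. They must then show that a larger spread costs more, which is true only on average. We compare two weight vectors whose logits differ by a contraction centered at the *target*. A contraction lowers the loss at every point other than $z^*$, so that step is no longer needed. This gives the following.

- **One proof for both regimes.** The theorem follows from the definition of convexity and the expansion of a square (Proposition 3.1 and Corollary 3.2).
- **Strictness and sign with no further argument.** The comparison excludes every vector off the ray through $\Sigma^{-1}\boldsymbol\mu$, even when the loss is neither smooth nor strictly convex.
- **Alignment without convexity.** It is enough that the loss decreases up to $z^*$ and increases after it (Corollary 3.4).

## 2 Related Work

We recall the three existing routes to alignment, and then the source of the one idea that we borrow. No result cited here is used in our proofs. Notation is fixed in Sec. 3.1.

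**Monotonicity in the Spread.** BBL use Jensen's inequality to show that the loss is nondecreasing in the logit spread at fixed mean. They then minimize over the cone of attainable moments and finish with Cauchy–Schwarz. Excluding every misaligned minimizer requires strict monotonicity. Their second proof (BBL, App. C.3) addresses this for twice differentiable losses, using the envelope theorem and Gaussian integration by parts.

**Projection and Conditional Jensen.** The simplest earlier argument we know for general convex losses is that of Li and Duan (1989) in regression, which parallels Ross (1978) in portfolio theory. In the present setting, one writes $S=t\Sigma^{-1}\boldsymbol\mu+W$ with $W^\top\boldsymbol\mu=0$. The two parts have uncorrelated, hence independent, Gaussian logits. By the conditional Jensen inequality, deleting $W$ does not increase the loss. This much is short, but it leaves three things to do:

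1. Equality must be ruled out for losses that are not strictly convex.
2. The sign of $t$ must be determined.
3. The quadratic regime needs its own computation, because independence fails there.

Our proof needs neither the conditioning nor these additional steps.

**Stationarity and Stein's Lemma.** Gaussian integration by parts turns $\nabla L=0$ into $\mathbb E[\ell']\,\boldsymbol\mu+\mathbb E[\ell'']\,\Sigma S=0$. Kumano (2026, Lemma C.1) uses this method for decreasing losses with bounded first and second derivatives. It is quick under such hypotheses. For a general convex loss, one must also handle kinks, justify differentiating the expectation, and show that the coefficient of $\Sigma S$ is nonzero.

**Raising the Mean at Fixed Variance.** Our first step replaces $S$ by a vector with the same variance and a larger mean. This device is known from portfolio theory, where it gives the mutual fund theorem for increasing utilities that need not be concave (Khanna and Kulldorff, 1999; see also Framstad, 2013). It does not suffice here, since a larger mean may overshoot $z^*$. What we add is the rescaling that turns the shift into a contraction about $z^*$. We are not aware of an earlier use of that step for this theorem. The link between least squares and the discriminant is classical and goes back to Fisher (1936).

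## 3 Alignment by Contraction

### 3.1 Setup: Losses with a Finite Target

As in BBL, the label is absorbed into the input $x\in\mathbb R^d$, which has mean $\boldsymbol\mu\neq0$ and finite covariance $\Sigma$. A weight vector $S$ has logit, logit mean, logit spread and loss

$$
z(S)=S^\top x,\qquad \mu(S)=S^\top\boldsymbol\mu,\qquad \sigma(S)=\sqrt{S^\top\Sigma S},\qquad L(S)=\mathbb E\,\ell(z(S)).
$$

The per-sample loss $\ell:\mathbb R\to\mathbb R$ is convex, with a unique minimizer $z^*$. We allow $L(S)=+\infty$. Any minimizer has finite loss, since $L(0)=\ell(0)$. We work in either of two regimes:

- **(G)** $x$ is Gaussian.
- **(Q)** $\ell(z)=a(z-z^*)^2$ with $a>0$, and the law of $x$ is arbitrary.

Regime (Q) includes the uniform distribution on $N$ training points, for which $L$, $\boldsymbol\mu$ and $\Sigma$ are the empirical quantities. BBL's hypothesis $d/N<1$ serves only to make $\Sigma$ invertible. We assume invertibility directly wherever $\Sigma^{-1}$ appears.

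We take $z^*\ge0$. This loses no generality, because replacing $\ell(z)$ by $\ell(-z)$ replaces $L(S)$ by $L(-S)$.

### 3.2 Logit Contraction

A gain in the logit mean can always be traded for tighter clustering around the target.

**Proposition 3.1 (Contraction).** *Assume (G) or (Q). Let $L(S)<\infty$, and suppose that $\sigma(U)=\sigma(S)>0$ and $\delta=\mu(U)-\mu(S)>0$. Then*

$$
L(\theta U)<L(S),\qquad\text{where}\quad \theta=\frac{z^*}{z^*+\delta}\in[0,1).
$$

*Proof.* Write $z=z(S)$. The logit of $\theta U$ has the same mean and variance as

$$
\theta(z+\delta)=\theta z+(1-\theta)z^*. \tag{1}
$$

These two moments determine the expected loss: in (G) both variables are Gaussian, and in (Q) the loss is a polynomial of degree two. Hence

$$
L(\theta U)=\mathbb E\,\ell\big(\theta z+(1-\theta)z^*\big)\le\theta L(S)+(1-\theta)\,\ell(z^*)<L(S). \tag{2}
$$

The last step uses $\ell(z^*)<L(S)$, which holds because $z$ is not constant and $z^*$ is the only minimizer of $\ell$. ∎

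### 3.3 Fisher's Direction

The main theorem of BBL follows by taking $U$ along Fisher's direction.

**Corollary 3.2 (LDA Direction).** *Assume (G) or (Q), with $\Sigma$ invertible. Then every minimizer of $L$ is a nonnegative multiple of $\Sigma^{-1}\boldsymbol\mu$.*

*Proof.* Let $S$ have finite loss and not be such a multiple. Choose $U=t\,\Sigma^{-1}\boldsymbol\mu$, with $t>0$, so that $\sigma(U)=\sigma(S)$. Then $U\ne S$, and

$$
0<\sigma^2(U-S)=2(U-S)^\top\Sigma U=2t\,\big(\mu(U)-\mu(S)\big).
$$

By Proposition 3.1, $S$ is not a minimizer. ∎

This completes the proof of the theorem. Appendix A checks what the phrase "the optimal direction" presupposes: the minimizer exists, is unique, and is nonzero for the usual penalties.

BBL also show that the optimum minimizes the coefficient of variation $r(S)=\sigma(S)/\mu(S)$ among vectors of positive logit mean (BBL, Prop. 3.1, Cor. 3.2 and App. C.3). We did not need this intermediate statement. It too follows from the contraction, even for singular $\Sigma$.

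**Corollary 3.3 (Coefficient of Variation).** *Assume (G) or (Q). Let $S$ be a minimizer whose logit is not almost surely zero. Then $\mu(S)>0$, and $r(S)\le r(T)$ whenever $\mu(T)>0$.*

*Proof.* If $\sigma(S)=0$, the logit is a nonzero constant. Rescaling $S$ can make this constant $z^*$, so by optimality it already equals $z^*$. Thus $\mu(S)>0$ and $r(S)=0$.

Now let $\sigma(S)>0$, and take any $T$ with $\mu(T)>0$. If $\sigma(T)=0$, Proposition 3.1 with $U=S+T$ contradicts optimality. So we may apply it to $U=\sigma(S)\,T/\sigma(T)$, and optimality gives $\mu(S)\ge\mu(U)=\sigma(S)/r(T)>0$. ∎

### 3.4 Consequence: Convexity Is Not Needed

**Geometric Intuition.** The right side of (1) moves each logit toward $z^*$ without passing it. Any loss with a single valley rewards this move. Likewise, Gaussianity was used only to ensure that logits of equal spread have the same law up to a shift.

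**Corollary 3.4 (Single-Valley Losses).** *Let $x=\boldsymbol\mu+\Sigma^{1/2}\xi$, where $\xi$ has identity covariance and an orthogonally invariant law. Let $\ell$ be strictly decreasing on $(-\infty,z^*]$ and strictly increasing on $[z^*,\infty)$, with $z^*\ge0$, but not necessarily convex. Then the conclusions of Proposition 3.1 and Corollaries 3.2 and 3.3 hold.*

*Proof.* The law of $z(S)-\mu(S)=(\Sigma^{1/2}S)^\top\xi$ depends only on $\|\Sigma^{1/2}S\|=\sigma(S)$. In Proposition 3.1, therefore, $z(U)$ has the law of $z+\delta$, and the equality in (2) holds. Moreover, $\ell(\theta z+(1-\theta)z^*)\le\ell(z)$ pointwise. This is strict on the event $z\neq z^*$, which has positive probability. Taking expectations gives $L(\theta U)<L(S)$. The proofs of the two corollaries are unchanged. ∎

**The Confidence Penalty.** The binary form of the penalty of Pereyra et al. (2017) is $\ell(z)=-\log p-\beta H(p)$. Here $p=1/(1+e^{-z})$, $H$ is the binary entropy, and $\beta>0$. Since $H'(p)=-z$,

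$$
\ell'(z)=(1-p)(\beta zp-1).
$$

The product $zp$ is nonpositive for $z\le0$, and increases strictly from $0$ to $\infty$ for $z\ge0$. So $\ell$ has a single valley, at some $z^*>0$. It is not convex, since $\ell'$ is positive beyond $z^*$ and tends to zero. The arguments based on Jensen's inequality do not apply to it. Corollary 3.4 nevertheless places every minimizer on Fisher's ray for nondegenerate Gaussian data.

## 4 Conclusion

BBL proposed logit clustering as the mechanism behind alignment with Fisher's discriminant. Identity (1) makes this mechanism a direct proof: a misaligned classifier always has an aligned competitor whose loss is that of the original logits contracted toward the target.

**Limitations and Future Work.** Like the original theorem, our result concerns minimizers rather than training dynamics, and its Gaussian case concerns the population loss. Corollary 3.4 covers multivariate Student data of finite variance, but not the independent Student coordinates used in BBL's experiments. The approximate alignment observed there is not proved here. A bound on the error in the equality in (2) would be a natural starting point.

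## References

- A. Beck, Y. Bar-Sinai and N. Levi. The implicit bias of logit regularization. arXiv:2602.12039, 2026.
- R. A. Fisher. The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7:179–188, 1936.
- N. C. Framstad. Ross-type dynamic portfolio separation (almost) without Ito stochastic calculus. Memorandum 21/2013, Department of Economics, University of Oslo, 2013.
- A. Khanna and M. Kulldorff. A generalization of the mutual fund theorem. *Finance and Stochastics*, 3:167–185, 1999.
- S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.
- K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17(3):1009–1052, 1989.
- G. Pereyra, G. Tucker, J. Chorowski, Ł. Kaiser and G. Hinton. Regularizing neural networks by penalizing confident output distributions. arXiv:1701.06548, 2017.
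- S. A. Ross. Mutual fund separation in financial theory: the separating distributions. *Journal of Economic Theory*, 17:254–286, 1978.
- C. Szegedy, V. Vanhoucke, S. Ioffe, J. Shlens and Z. Wojna. Rethinking the Inception architecture for computer vision. In *CVPR*, pages 2818–2826, 2016.

## Appendix A: Complementary Details for Sec. 3.3

The following standard facts concern the scale of the optimum. None of them is used in Sec. 3.

**Proposition A.1 (The Optimum Is Well Defined).** *Assume (G) or (Q), with $\Sigma$ invertible, and put $v=\Sigma^{-1}\boldsymbol\mu$. Then $L$ has exactly one minimizer. It is nonzero if $z^*>0$, $\ell$ is differentiable at $0$, and $L(t_0v)<\infty$ for some $t_0>0$.*

*Proof.* Let $w=z(v)$. Its mean and variance both equal $\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu>0$.

**Existence.** The function $\ell$ is continuous and bounded below, and tends to $\infty$ at $\pm\infty$. By Fatou's lemma, $t\mapsto L(tv)$ is lower semicontinuous and tends to $\infty$ as $t\to\infty$. It therefore attains its minimum on $[0,\infty)$. The proof of Corollary 3.2 shows that every vector off this ray has larger loss than some vector on it, so the minimum is global.

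**Uniqueness.** If $z^*=0$, only $S=0$ attains the lower bound $\ell(0)$. In (Q), $L$ has the positive definite Hessian $2a(\Sigma+\boldsymbol\mu\boldsymbol\mu^\top)$. In (G) with $z^*>0$, suppose that $t_1v$ and $t_2v$ are distinct minimizers, and let $\bar t=(t_1+t_2)/2>0$. The continuous function

$$
u\mapsto\ell(t_1u)+\ell(t_2u)-2\ell(\bar tu)
$$

is nonnegative, and it is positive at $u=z^*/\bar t$. Since $w$ has an everywhere positive density, $L(\bar tv)<L(t_1v)$, a contradiction.

**Nonvanishing.** As in BBL (App. C.3), we examine the slope at the origin. Convexity and $z^*>0$ give $\ell'(0)<0$. The quotient $(\ell(tw)-\ell(0))/t$ is integrable at $t=t_0$ and decreases to $\ell'(0)w$ as $t\downarrow0$. By monotone convergence,

$$
\frac{L(tv)-L(0)}{t}\longrightarrow\ell'(0)\,\mathbb E w<0,
$$

so $0$ is not the minimizer. ∎

The conditions for a nonzero optimum hold for label smoothing, for cross-entropy with a quadratic logit penalty, and in (Q) with $z^*>0$.

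Some condition beyond $z^*>0$ is necessary. Take $d=1$, $x\sim\mathcal N(1,1)$ and $\ell(z)=(z-1)^2+b\max(0,-z)$. For $t\ge0$,

$$
L(t)=1+2t^2+t\,\big(b\,\mathbb E\max(0,-x)-2\big),
$$

so the optimum is $0$ when $b$ is large. This is why Corollary 3.2 says "nonnegative multiple" and Corollary 3.3 excludes the zero logit.
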